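# Superlinear Convergence of the Multiplier in SQP Secant Methods for Almost Every Objective in a Hölder Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The local theory of SQP secant methods gives $q$-superlinear convergence of the variable $x$ and of the pair $(x,\lambda)$, but not of the multiplier $\lambda$. Chiang and Tapia held that the multiplier should nevertheless converge $q$-superlinearly in most cases. We prove a version of this statement that allows nonlinear constraints and any number of variables. Under the usual local hypotheses, and with at least two constraints, the multiplier converges $q$-superlinearly for almost every objective, in the sense of prevalence, and for almost all nearby starting data. With one constraint the convergence is two-step $q$-superlinear. For the Broyden and PSB methods the objectives range over $C^{2,\alpha}$, for any $0<\alpha<1$. For the DFP and BFGS methods they range over the $C^{2,\alpha}$ functions that are $C^{2,\beta}$ on the tangent plane at the solution, where $0<\alpha<\beta<\sqrt2-1$. An example shows that some objectives must be excluded.

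**Key words:** SQP method, secant update, Lagrange multiplier, superlinear convergence, prevalence

## 1 Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $1\le m<n$. Its Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^Th(x)$. We write $g_k=\nabla f(x_k)$, $h_k=h(x_k)$ and $\nabla h_k=\nabla h(x_k)$.

ALGORITHM (SQP Secant Method): Given $(x_0,B_0)$, for $k=0,1,\dots$ solve

$$B_ks_k+\nabla h_k\lambda_{k+1}=-g_k,\qquad \nabla h_k^Ts_k=-h_k, \tag{1.2}$$

and set

$$\begin{aligned}
x_{k+1}&=x_k+s_k,& y_k&=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1}),\\
r_k&=y_k-B_ks_k,& B_{k+1}&=B_k+U(s_k,y_k,r_k).
\end{aligned}\tag{1.3}$$

The correction $U(s,y,r)$ is one of

$$\text{Broyden: }\frac{rs^T}{s^Ts},\qquad 
\text{PSB: }\frac{rs^T+sr^T}{s^Ts}-\frac{(r^Ts)ss^T}{(s^Ts)^2},$$

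$$\text{DFP: }\frac{ry^T+yr^T}{y^Ts}-\frac{(r^Ts)yy^T}{(y^Ts)^2},\qquad
\text{BFGS: }\frac{yy^T}{y^Ts}-\frac{(y-r)(y-r)^T}{(y-r)^Ts}.$$

Except in Broyden's method, $B_0$ is symmetric. We call the sequence generated by the algorithm a *run*.

A convergent sequence with errors $\epsilon_k$ is *$q$-superlinear* if $\epsilon_{k+1}=o(\epsilon_k)$, and *two-step $q$-superlinear* if $\epsilon_{k+2}=o(\epsilon_k)$. For starting data, "almost every" refers to Lebesgue measure. For functions it refers to the notion of Christensen (1972) and Hunt, Sauer and Yorke (1992). A Borel subset of a Banach space is *shy* if some compactly supported probability measure vanishes on all of its translates. A property is *prevalent*, or holds for *almost every* element, if it holds outside a shy set. Prevalent sets are dense, and in finite dimensions they are the sets of full measure.

Local $q$-superlinear convergence of the pair goes back to Han (1976), Tapia (1977) and Glad (1979). Boggs, Tolle and Wang (1982) and Fontecilla, Steihaug and Tapia (1987) obtained the same rate for the variable. The rate of the variable has remained an active subject; see Fernández, Izmailov and Solodov (2010) and Wu, Wang and Hu (2026). A $q$-rate for the multiplier, by contrast, appears as a hypothesis in Boggs and Tolle (1985) and in Gill, Murray, Saunders and Wright (1986).

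The closest earlier work is that of Chiang and Tapia (1989). They derived $q$-superlinear convergence of the multiplier from assumptions on the ratio $|x_k-x_*|/|\lambda_k-\lambda_*|$. They also identified the obstruction: $\lambda_k$ can be very accurate by accident, and $\lambda_{k+1}$ does not inherit this accuracy. Their numerical experience led them to expect the superlinear rate in most computations, but they gave no theorem to that effect. Gould, Orban, Sartenaer and Toint (2002) proved componentwise $q$-superlinear convergence for parameterized Newton methods. There the iterates follow a smooth path, a structure that secant iterates lack.

We prove the expectation of Chiang and Tapia for almost every objective in the Hölder classes described in the abstract. For $m\ge2$ and almost all nearby starting data,

$$|x_{k+1}-x_*|+|\lambda_{k+1}-\lambda_*|=o\big(\min\{|x_k-x_*|,\ |\lambda_k-\lambda_*|\}\big).$$

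The hypotheses are linear independence of the constraint gradients and second-order sufficiency. For DFP and BFGS we also assume, as is usual, that the Hessian of the Lagrangian is positive definite. Theorem 5.2 is the full statement.

The difficulty is caused by curved constraints. A perturbation that moves the multipliers also moves the iterates, and its effect may be amplified at every later step. We avoid following this effect by running the algorithm backward. Given the iterates, the multipliers, the last matrix and the last gradient, all earlier data can be recovered explicitly. This yields an exact formula for the distribution of a run with a random objective. We then hold the iterates fixed and move the multipliers, changing the density only by a bounded factor.

The last step is in the spirit of Cameron and Martin (1944). Random multiscale series were used to prove prevalence by Fraysse and Jaffard (2006), and perturbations adapted to trajectories by Kaloshin and Hunt (2007). Novak, Ritter and Woźniakowski (1995) analyzed a scalar secant method on random functions.

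Section 2 contains the assumptions and an example. Section 3 gives the distribution of a run and a criterion for superlinear convergence of the multiplier. We verify the criterion for Broyden and PSB in Section 4, and for DFP and BFGS in Section 5. Section 6 describes what remains open.

## 2 Preliminaries

We place the solution at $x_*=0$ and let $D$ be a closed ball about $0$ of radius at most one. The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$. Put $N=\nabla h(0)$ and $T=\ker N^T$. The columns of $Z$ and $Z_k$ are orthonormal bases of $T$ and of $\ker\nabla h_k^T$.

For $0<\alpha\le\beta<1$ define

$$\mathcal F_{\alpha,\beta}=\{f\in C^{2,\alpha}(D):\ f|_{T\cap D}\in C^{2,\beta},\ Z^T\nabla f(0)=0\}.$$

With the sum of the two Hölder norms this is a Banach space. If $\alpha=\beta$, it consists of all $C^{2,\alpha}$ objectives for which $0$ is stationary. Each $f\in\mathcal F_{\alpha,\beta}$ determines a multiplier $\lambda_*$ and a matrix $A_*=\nabla_x^2\ell(0,\lambda_*)$. Our assumptions are as follows.

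- **A1.** The function $h$ has Lipschitz second derivatives on $D$, $h(0)=0$, and $\nabla h$ has full rank on $D$.
- **A2.** $f\in\mathcal F_{\alpha,\beta}$.
- **A3.** $Z^TA_*Z$ is positive definite.

The constraints are fixed throughout and satisfy A1. Set

$$e_k=|x_k|,\qquad d_k=\lambda_k-\lambda_*,\qquad \rho_k=\frac{e_{k+1}+|d_{k+1}|}{e_k}.$$

We write $u\lesssim v$ if $u\le Cv$ with $C$ independent of the iteration indices. On a set of runs defined by fixed bounds, $C$ is also independent of the run.

An infinite run with $x_0\in D$ is *regular* if, for some $M$ and all $k$,

$$0<e_{k+1}\le e_k/8,\qquad \sum_{j\le k}\rho_j^2\le M,\qquad |B_k|\le M,\qquad |(Z_k^TB_kZ_k)^{-1}|\le M, \tag{2.1}$$

and, in the case of DFP and BFGS,

$$s_k^Ty_k\ge|s_k|^2/M,\qquad s_k^TB_ks_k\ge|s_k|^2/M. \tag{2.2}$$

The second equation of (1.2) gives $\nabla h_k^Tx_{k+1}=O(e_k^2)$. Hence, whenever $e_{k+1}\le e_k$,

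$$|N^Tx_{k+1}|\lesssim e_k^2. \tag{2.3}$$

The next lemma is classical in substance; see Broyden, Dennis and Moré (1973), Dennis and Moré (1974), and Fontecilla, Steihaug and Tapia (1987). We include the argument for Hölder Hessians.

**Lemma 2.1** *Assume A1–A3. For DFP and BFGS assume also that $A_*$ is positive definite. If $(x_0,B_0)$ is close enough to $(0,A_*)$, then $e_{k+1}\le e_k/8$ at every step, and the run either reaches $0$ or is regular.*

*Proof.* Write $E_k=B_k-A_*$. By (1.2),

$$B_kx_{k+1}+\nabla h_kd_{k+1}=E_kx_k+O(e_k^{1+\alpha}),\qquad \nabla h_k^Tx_{k+1}=O(e_k^2).$$

As long as $E_k$ and $e_k$ are small, this system has a bounded inverse, and so $\rho_k\le1/8$. Moving $E_kx_{k+1}$ to the right side gives

$$\rho_k\lesssim |E_ks_k|/|s_k|+e_k^\alpha. \tag{2.4}$$

We also have $y_k=A_*s_k+O(e_k^{1+\alpha})$.

For DFP and BFGS use coordinates in which $A_*=I$. Let $F_k=I-B_k^{-1}$ for BFGS and $F_k=E_k$ otherwise. Put $u_k=s_k/|s_k|$ and $P_k=I-u_ku_k^T$. The updates give

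$$F_{k+1}=P_kF_kP_k+O(e_k^\alpha),$$

with the left factor $P_k$ omitted for Broyden. Since $\sum e_k^\alpha\lesssim e_0^\alpha$, induction shows that $F_k$ remains small. This gives (2.2) and the matrix bounds in (2.1). In the Frobenius norm,

$$\|F_{k+1}\|^2\le\|F_k\|^2-|F_ku_k|^2+O(e_k^\alpha).$$

Summing and using (2.4), we obtain $\sum\rho_k^2<\infty$. $\square$

In a regular run $\rho_k\to0$, so the variable and the pair converge $q$-superlinearly. We say that a regular run has *property Q* if:

- **(Q1)** $e_{k+1}+|d_{k+1}|=o(\min\{e_k,|d_k|\})$, provided that $m\ge2$;
- **(Q2)** $|d_{k+2}|=o(|d_k|)$;
- **(Q3)** for each $\gamma>1/m$, we have $|d_k|\ge k^{-\gamma}e_k$ for all large $k$.

Starting data are *exceptional* if the run is regular and lacks property Q, or if it reaches $0$ in finitely many steps that satisfy $e_{k+1}\le e_k/8$. For some objectives the exceptional data have positive measure.

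**Proposition 2.1** *For every $m$ there is a $C^\infty$ problem with $n=m+1$ and $A_*=I$ that has the following property. For each of the four methods, every regular run has $\lambda_k=\lambda_*\ne\lambda_{k+1}$ infinitely often, and a nonempty open set of starting data gives regular runs.*

*Proof.* Write $x=(t,\nu)\in\mathbb R\times\mathbb R^m$. Let $w$ be smooth and $6$-periodic, positive on $(0,3)$ and zero on $[3,6]$. Near $0$ put

$$h=\nu,\qquad f=\tfrac12t^2+\tfrac13t^3+\tfrac12|\nu|^2+G(t)\nu_1,\qquad G(t)=\exp(-1/t^2)\,w\big(\log\log(1/|t|)\big).$$

Then $\lambda_*=0$, and $x_k$ is feasible for $k\ge1$. For $k\ge2$ the secant equation determines the first column of $B_k$. Therefore

$$t_{k+1}=\frac{t_kt_{k-1}}{1+t_k+t_{k-1}}.$$

The first component of $-\lambda_{k+1}$ is the value at $t_{k+1}$ of the line that interpolates $G$ at $t_{k-1}$ and $t_k$. Its other components vanish.

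In a regular run $t_k^2\le|t_{k+1}|\le|t_k|/8$ for large $k$. Hence $\log\log(1/|t_k|)$ increases to infinity in steps smaller than one. It follows that $G(t_{k-2})=G(t_{k-1})=0\neq G(t_k)$ infinitely often, and then $\lambda_k=0\ne\lambda_{k+1}$.

By Lemma 2.1, nearby starting data give a regular run if $t_1t_2\ne0$. This open condition holds for $B_0=(1+\delta)I$ and $x_0=(t_0,0)$ with $0<t_0<\delta$ small. $\square$

## 3 The Distribution of a Run and Consequences

We first construct the measure used for prevalence. Let $\chi$ be smooth, supported in $\{1/4<|x|<2\}$, and equal to one near $\{1/2\le|x|\le1\}$. Define

$$\varphi(x)=\tfrac12x^TSx+\sum_{i\ge0}\chi(2^ix)\,x^T\big(2^{-i(1+b)}\xi_i+2^{-i(1+a)}N\zeta_i\big). \tag{3.1}$$

The symmetric matrix $S$ and the vectors $\xi_i\in\mathbb R^n$ and $\zeta_i\in\mathbb R^m$ are independent, with densities proportional to $\exp(-|\cdot|)$. We use two versions.

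- For Broyden and PSB, omit the $\zeta_i$ and take $\beta<b<1$.
- For DFP and BFGS, omit $S$ and take $\alpha<a<\beta<b<\sqrt2-1$.

The terms containing $\zeta_i$ vanish on $T$. The $i$th term of the series therefore has norm

$$O\big(2^{-i(b-\beta)}|\xi_i|+2^{-i(a-\alpha)}|\zeta_i|\big)$$

in $\mathcal F_{\alpha,\beta}$. So the series converges in norm almost surely, and its first two derivatives vanish at $0$. The law of $\varphi$ is carried by a separable subspace. It thus gives positive mass to some compact set.

Fix $f\in\mathcal F_{\alpha,\beta}$ and apply the algorithm to $f+\varphi$. Choose $x_0$ uniformly in $D$ and $B_0$ with density proportional to $\exp(-|B_0|)$, independently of each other and of $\varphi$. We shall prove that, for every $f$,

$$\mathbb P\big(f+\varphi\text{ satisfies A3 and }(x_0,B_0)\text{ is exceptional}\big)=0. \tag{3.2}$$

This implies prevalence. Each finite part of a run depends continuously on the objective and the starting data, wherever it is defined. Hence the objectives that satisfy A3 and have exceptional data of positive measure form a Borel set. By (3.2) and Fubini's theorem, the law of $\varphi$ vanishes on all translates of this set. Restricting the law to a compact set of positive mass shows that the set is shy.

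For $0\ne x\in D$, let $\pi_x$ be the density of the gradient at $x$ of the series in (3.1). Suppose that $2^{-i-1}<|x|\le2^{-i}$. Only the indices $i-1,i,i+1$ contribute to this gradient, and index $i$ contributes exactly $2^{-i(1+b)}\xi_i+2^{-i(1+a)}N\zeta_i$. Translating $\xi_i$ and $\zeta_i$ gives

$$\pi_x(g+u+Nv)\ge\pi_x(g)\exp\Big(-\frac{|u|}{|x|^{1+b}}-\frac{|v|}{|x|^{1+a}}\Big), \tag{3.3}$$

where $v=0$ if the $\zeta_i$ are omitted.

Now regard $g_0,\dots,g_K$ as free inputs to $K$ steps of the algorithm. Record these steps by

$$\omega=(S,X,\Lambda,B_K,g_K),\qquad X=(x_0,\dots,x_K),\quad\Lambda=(\lambda_1,\dots,\lambda_K).$$

Let $\Omega_K$ be the set of records of well-defined $K$-step runs with $x_0\in D$ and $0<e_{j+1}\le e_j/8$. Let $d\omega$ be Lebesgue measure in all variables, where $x_{j+1}$ ranges over the plane defined by $\nabla h_j^Ts_j=-h_j$.

Every one of the four updates satisfies $U(s,y,r)s=r$. The rest of the run is therefore recovered from $\omega$ by computing, for $j=K-1,\dots,0$,

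$$\begin{aligned}
y_j&=B_{j+1}s_j,& r_j&=g_{j+1}+\nabla h_{j+1}\lambda_{j+1},\\
B_j&=B_{j+1}-U(s_j,y_j,r_j),& g_j&=-B_js_j-\nabla h_j\lambda_{j+1}.
\end{aligned}\tag{3.4}$$

Suppose that we alter a point of $\Omega_K$ without changing $X$. The new point belongs to $\Omega_K$ provided that (3.4) meets no zero denominator and the matrices $Z_j^TB_jZ_j$, $j<K$, are nonsingular.

**Lemma 3.1** *On $\Omega_K$ the random run has density*

$$p_K(\omega)=\mathrm{const}\cdot\exp(-|S|-|B_0|)\prod_{j=0}^K\pi_{x_j}\big(g_j-\nabla f(x_j)-Sx_j\big)\prod_{j=0}^{K-1}J_j, \tag{3.5}$$

*where $J_j=|\det Z_j^TB_jZ_j|\,(\det\nabla h_j^T\nabla h_j)^{1/2}$. The probability of reaching $0$ by steps with $e_{j+1}\le e_j/8$ is zero.*

*Proof.* Suppose that the first $j$ steps contract by the factor $1/8$ and that $2^{-i-1}<e_j\le2^{-i}$. This event, and on it the gradients $g_0,\dots,g_{j-1}$, depend only on $S$, $x_0$, $B_0$ and the coefficients of index at most $i-2$. Given this history, $g_j-\nabla f(x_j)-Sx_j$ therefore has density $\pi_{x_j}$. So the density of $(S,x_0,B_0,g_0,\dots,g_K)$ is (3.5) without the factors $J_j$.

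For $j=0,\dots,K-1$ in turn we make two substitutions. First we replace $g_j$ by $(x_{j+1},\lambda_{j+1})$, using the last formula of (3.4). The Jacobian is $|\det[B_jZ_j,\nabla h_j]|=J_j$.

Next we replace $B_j$ by $B_{j+1}$. Here $s=s_j$ and $r=r_j$ are fixed, and the map is

$$B\mapsto B+U(s,Bs+r,r).$$

It is injective by (3.4). Its derivative is $I+\mathcal J$, where $\mathcal J(\delta B)=\partial_yU[\delta B\,s]$. Differentiating $Us=r$ with respect to $y$ gives $\mathcal J(\delta B)s=0$. Hence $\mathcal J^2=0$, and the Jacobian is one. This proves (3.5).

The first substitution also shows that $x_{j+1}$ has a density on a plane of dimension $n-m\ge1$. This proves the last assertion. $\square$

Set $p_K=0$ outside $\Omega_K$. The following criterion reduces (3.2) to the construction of suitable translations.

**Theorem 3.1** *Let $R_K\subset\Omega_K$ be Borel sets. Let $\sigma_j\ge0$ be Borel functions of $(x_0,\dots,x_{j+1})$ such that $\sum_{j<K}(\rho_j^2+\sigma_j^2)\le C$ on $R_K$.*

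*Suppose that, for each large $k$ and $K=k+2$, there are translations $\tau_X(\mu)$ that leave $X$ fixed and add $\kappa_j\mu$ to $\lambda_j$. Here $\tau_X(\mu)$ is linear in $\mu\in\mathbb R^m$ and Borel in $X$, and the $\kappa_j$ are scalars. Suppose that, for $\omega\in R_K$ and $|\mu|\le\varepsilon$,*

*(a) $|\kappa_k|\ge ce_k$, and $|\kappa_{j+1}|\le\sigma_je_j$ for $j<K$;*

*(b) $p_K(\omega+\tau_X(\mu))\ge c\,p_K(\omega)$.*

*The constants $C,c>0$ and $0<\varepsilon\le1$ must not depend on $k$. Then, almost surely, a regular run that lies in every $R_K$ has property Q.*

*Proof.* Let $W_k\ge0$ be a function of two variables that is nondecreasing in each. Put

$$\mathcal E_k=\{\omega\in R_K:\ |d_k|\le W_k(\rho_k,\rho_{k+1})\,e_k\}.$$

Integrate (b) over $\mathcal E_k$ and average over $\mu$. For fixed $X$ the translation preserves Lebesgue measure, so

$$\mathbb P(\mathcal E_k)\lesssim\int p_K(\omega')\,\mathrm{vol}\{\mu:\ |\mu|\le\varepsilon,\ \omega'-\tau_X(\mu)\in\mathcal E_k\}\,d\omega'. \tag{3.6}$$

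Suppose that the set of $\mu$ in (3.6) is not empty, and put $\hat\rho_j=\rho_j(\omega')+\sigma_j$. By (a), the translation changes $\rho_j$ by at most $\sigma_j$. Hence $\sum_{j<K}\hat\rho_j^2\le5C$, and each $\mu$ in the set satisfies

$$|d_k(\omega')-\kappa_k\mu|\le W_k(\hat\rho_k,\hat\rho_{k+1})\,e_k.$$

This confines $\mu$ to a ball of radius $W_k(\hat\rho_k,\hat\rho_{k+1})/c$. Therefore

$$\mathbb P(\mathcal E_k)\lesssim\mathbb E\Big[W_k(\hat\rho_k,\hat\rho_{k+1})^m;\ \omega\in\Omega_{k+2},\ \sum_{j\le k+1}\hat\rho_j^2\le5C\Big]. \tag{3.7}$$

Let $\nu$ be a positive integer and let $\gamma>1/m$ be rational. We use the three choices

$$W_k(u,v)=\nu u\ \ (m\ge2),\qquad W_k(u,v)=\nu uv,\qquad W_k(u,v)=k^{-\gamma}.$$

In each case the sum over $k$ of the random variables in (3.7) is bounded by a constant. For the second choice this uses the Cauchy–Schwarz inequality. By the Borel–Cantelli lemma, only finitely many $\mathcal E_k$ occur.

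We have $e_{k+1}+|d_{k+1}|=\rho_ke_k$ and $|d_{k+2}|\le\rho_k\rho_{k+1}e_k$. Since $\nu$ is arbitrary and $\rho_k\to0$, the three choices give (Q1), (Q2) and (Q3), respectively. $\square$

From now on $\delta$ denotes the change in a quantity caused by a translation. By (3.3) and (3.5), condition (b) holds for small $\varepsilon$ if the reduced matrices have bounded inverses, (3.4) stays well defined, and we can write $\delta g_j-\delta S\,x_j=u_j+Nv_j$ with

$$|\delta S|+|\delta B_0|+\sum_{j<K}|Z_j^T\delta B_jZ_j|+\sum_{j\le K}\Big(\frac{|u_j|}{e_j^{1+b}}+\frac{|v_j|}{e_j^{1+a}}\Big)\lesssim|\mu|. \tag{3.8}$$

For Broyden and PSB we require $v_j=0$.

## 4 The Broyden and PSB Methods

Adding $h(x)^TLx$ to the objective, for a matrix $L$, has no effect on the feasible set. The translation in this section imitates that operation.

**Theorem 4.1** *Consider the SQP Broyden or PSB method, and let $0<\alpha\le\beta<1$. For almost every $f\in\mathcal F_{\alpha,\beta}$ that satisfies A3, the exceptional starting data have measure zero.*

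*Proof.* Fix an integer $M$. Let $R_K$ be defined by those inequalities of (2.1) that involve only the first $K$ steps. It suffices to verify Theorem 3.1 for each $M$.

Put $L=\mu x_k^T/e_k$ and $\Gamma=NL+L^TN^T$. Define the translation by

$$\delta S=\delta B_K=\Gamma,\qquad\delta g_K=\Gamma x_K,\qquad\delta\lambda_j=-Lx_j.$$

Then $\kappa_j=-x_k^Tx_j/e_k$, and condition (a) holds with $\sigma_j=e_{j+1}/e_j\le\rho_j$.

Write $\Delta_j=\delta B_j-\Gamma$ and $u_j=\delta g_j-\Gamma x_j$, so that $\Delta_K=0$ and $u_K=0$. By (2.3), both $(\Gamma-\nabla h_jL)x_{j+1}$ and $(\Gamma-\nabla h_{j+1}L)x_{j+1}$ are $O(|\mu|e_j^2)$. Thus (3.4) gives

$$u_j=-\Delta_js_j+O(|\mu|e_j^2),\qquad\delta r_j=u_{j+1}+O(|\mu|e_j^2).$$

For these two methods $U$ is independent of $y$ and linear in $r$, and $|U|\le2|r|/|s|$. Also $|s_{j+1}|/|s_j|\le9/56$. It follows that

$$|\Delta_j|\le2|\Delta_{j+1}|+O(|\mu|e_j).$$

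Since $e_{j+l}\le8^{-l}e_j$, we obtain

$$|\Delta_j|\lesssim|\mu|e_j,\qquad|u_j|\lesssim|\mu|e_j^2.$$

Moreover $N^TZ_j=O(e_j)$, so $|Z_j^T\delta B_jZ_j|\lesssim|\mu|e_j$. Because $b<1$, these bounds give (3.8). Theorem 3.1 and Lemma 3.1 now give (3.2). $\square$

If two of the constraints are affine, the same idea needs only a quadratic perturbation. It then applies equally within classes of smooth, analytic or polynomial objectives.

**Proposition 4.1** *Consider the SQP Broyden or PSB method. Assume A1 and A2, and suppose that $\bar h=(h_1,h_2)^T$ is affine. For almost every $L\in\mathbb R^{2\times n}$, the starting data that give a regular run violating (Q1) for the objective $f+\bar h^TLx$ have measure zero.*

*Proof.* Put $\Gamma=\nabla\bar h\,L+L^T\nabla\bar h^T$. We have $\bar h(x_{k+1})=0$ for all $k\ge0$. Substitution in (1.2) and (1.3) shows that the run for the new objective from $(x_0,B_0+\Gamma)$ has the same iterates as the run for $f$ from $(x_0,B_0)$. Its matrices are $B_k+\Gamma$. The first two components $\bar d_k$ of $d_k$ become $\bar d_k-Lx_k$, and the other components are unchanged. One run is regular exactly when the other is.

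Fix a regular run for $f$ and positive integers $R$ and $\nu$. For $|L|\le R$, the new value of $\rho_k$ is at most $(1+R)\rho_k$. The matrices in this ball that satisfy

$$|\bar d_k-Lx_k|\le\nu(1+R)\rho_ke_k$$

have measure $O(\rho_k^2)$. By the Borel–Cantelli lemma, (Q1) holds for almost every $L$. Fubini's theorem and translation invariance in $B_0$ complete the proof. $\square$

## 5 The DFP and BFGS Methods

These updates depend on $y$, and the translation of Section 4 no longer satisfies (3.8). Instead we perturb the block of $B_j$ that couples tangential and normal directions. The iteration at which the perturbation starts is chosen according to the iterates.

Let $\theta=\sqrt2-1$ and $\alpha<a<\beta<b<\theta$. Since $S$ is omitted, the objectives $f$ and $f+\varphi$ have the same $A_*$. We may therefore assume that $f$ satisfies A3.

Put $\epsilon_j=g_j+\nabla h_j\lambda_*-A_*x_j$. For an integer $M$, define $R_K$ by those of the inequalities (2.1), (2.2) and

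$$e_0\ge1/M,\qquad e_{j+1}\ge e_j^{\sqrt2}/M,\qquad|\epsilon_j|\le Me_j^{1+\alpha},\qquad|Z^T\epsilon_j|\le Me_j^{1+\beta} \tag{5.1}$$

that involve only the first $K$ steps, including $B_K$ and $g_K$. The first two inequalities of (5.1), together with (2.3), imply

$$|N^Tx_j|\lesssim e_j^{1+\theta}. \tag{5.2}$$

**Lemma 5.1** *Almost surely, a regular run lies in every $R_K$ for some $M$.*

*Proof.* Fix the constant $M$ in (2.1) and (2.2). Condition on the history before $g_j$ is evaluated, and suppose that this history satisfies those bounds. In a regular run $g_j$ belongs to the convex set on which

$$|r_{j-1}|\le2M|s_{j-1}|,\qquad s_{j-1}^Ty_{j-1}\ge|s_{j-1}|^2/M.$$

On this set $B_j$ is a Lipschitz function of $g_j$, with constant $O(1/e_{j-1})$.

Let $z$ be a column of $Z_j$. By (1.2), a regular run satisfies

$$|z^T(g_j-B_jx_j)|\le Me_{j+1}.$$

Suppose that $e_j/e_{j-1}$ is below a suitable constant depending on $M$. Then $z^T(g_j-B_jx_j)$ increases at rate at least $1/2$ as $g_j$ moves through the convex set in the direction $z$. On each line in that direction, the inequality $e_{j+1}<e_j^{\sqrt2}$ thus confines $g_j$ to an interval of length $O(e_j^{\sqrt2})$.

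A probability density on the line whose logarithm has Lipschitz constant $l$ is bounded by $l/2$. By (3.3), the event under consideration has conditional probability $O(e_j^{\theta-b})=O(8^{-j(\theta-b)})$. This is summable, and $e_j/e_{j-1}\to0$ in a regular run. After increasing $M$, we obtain the first two inequalities of (5.1).

The third inequality follows from Taylor's theorem. For the fourth, let $\bar x$ be the orthogonal projection of $x_j$ onto $T$. The definition of $\mathcal F_{\alpha,\beta}$ gives

$$Z^T\big(\nabla_x\ell(\bar x,\lambda_*)-A_*\bar x\big)=O(e_j^{1+\beta}).$$

By (5.2), replacing $\bar x$ with $x_j$ changes the left side by $O(e_j^{1+\theta})$. $\square$

Fix $M$. Both updates are invariant under linear changes of variables. By A3 we may use coordinates in $\mathbb R^{n-m}\times\mathbb R^m$ for which

$$N=\begin{pmatrix}0\\I\end{pmatrix},\qquad A_*=\begin{pmatrix}I&0\\0&A^{22}\end{pmatrix}.$$

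The numbers $e_j$ and $\rho_j$ keep their meanings, and all norms change by bounded factors. We denote the two parts of a vector by $\parallel$ and $\perp$, and the blocks of a matrix by $11$, $21$ and $22$.

Put $z_j=x_j^\parallel$ and $t_j=s_j^\parallel$. We have the identities

$$r_j=A_*x_{j+1}+\epsilon_{j+1}+\nabla h_{j+1}d_{j+1},$$

$$y_j=A_*s_j+\epsilon_{j+1}-\epsilon_j+(\nabla h_{j+1}-\nabla h_j)d_{j+1}.$$

With (5.1) and (5.2), they show that on $R_K$

$$\begin{gathered}
s_j^\perp=O(e_j^{1+\theta}),\qquad r_j=O(\rho_je_j),\qquad y_j^\perp=O(e_j^{1+\alpha}),\\
y_j^\parallel=t_j+O(e_j^{1+\beta}),\qquad(B_js_j)^\parallel=-z_j+O(e_j^{1+\beta}).
\end{gathered}\tag{5.3}$$

Let $j_0\ge1$ be a large integer, independent of $K$ and of the run in $R_K$. For $j\ge j_0$, (2.2) and (5.3) show that $|t_j|^2$ and $-z_j^Tt_j$ are comparable to $e_j^2$. Define

$$v_j=\frac{t_j}{t_j^Tt_j}\ \ \text{(DFP)},\qquad v_j=\frac{z_j}{z_j^Tt_j}\ \ \text{(BFGS)},\qquad Q_j=I-t_jv_j^T.$$

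For $j_0\le i\le j$ put

$$\eta_{ij}=e_{i-1}^a\,|Q_i\cdots Q_{j-1}t_j|,\qquad\sigma_j^2=\sum_{i=j_0}^j\frac{\eta_{ij}^2}{e_j^2},$$

where an empty product is $I$. Set $\sigma_j=0$ if $j<j_0$ or if the formula is undefined. All of these quantities depend on the iterates alone.

**Lemma 5.2** *On $R_K$ the following hold.*

*(i) The products $Q_i\cdots Q_{j-1}$ and the sum $\sum_{j<K}\sigma_j^2$ are bounded, independently of $j_0$.*

*(ii) For $j_0<k\le K$ we have $e_k\lesssim\max_{j_0\le i<k}\eta_{i,k-1}$.*

*Proof.* Let $\hat t_j=t_j/|t_j|$ and $P_j=I-\hat t_j\hat t_j^T$. Since $z_j=z_{j+1}-t_j$, we have $|v_j-t_j/|t_j|^2|\lesssim\rho_j/e_j$. Thus, for any vector $c$,

$$|Q_j^Tc|\le|P_jc|+C\rho_j|c^T\hat t_j|.$$

Squaring and absorbing the cross term gives

$$|Q_j^Tc|^2\le(1+3C^2\rho_j^2)|c|^2-\tfrac12(c^T\hat t_j)^2.$$

Iterate this from index $i$, starting with each coordinate vector, and use $\sum\rho_j^2\le M$. We find that the products are bounded and that

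$$\sum_{j\ge i}|Q_i\cdots Q_{j-1}\hat t_j|^2\lesssim1.$$

Hence $\sum\sigma_j^2\lesssim\sum e_{i-1}^{2a}\lesssim1$, which proves (i).

For (ii), write $B=B_j^{11}$ and $E_j=B-I$. By (5.3), $B_{j+1}^{11}$ differs by $O(e_j^\beta)$ from the update of $B$ with $s=y=t_j$. That update equals $I+P_jE_j\tilde Q$, where

$$\tilde Q=P_j\ \ \text{(DFP)},\qquad\tilde Q=I-\frac{t_jt_j^TB}{t_j^TBt_j}\ \ \text{(BFGS)}.$$

To verify this for BFGS, write the update as $B\tilde Q+I-P_j$ and use $P_jB\tilde Q=B\tilde Q$ and $P_j\tilde Q=P_j$. In both cases $\tilde Q=Q_j+O(e_j^\beta)$. Therefore

$$E_{j+1}=P_jE_jQ_j+O(e_j^\beta). \tag{5.4}$$

By (5.3) we also have $z_k=-E_{k-1}t_{k-1}+O(e_{k-1}^{1+\beta})$, while $x_k^\perp=O(e_{k-1}^2)$. Expand $E_{k-1}$ by (5.4). Each $P_j$ has norm at most one, and $e_{j_0-1}$ is bounded below by (5.1). It follows that

$$e_k\lesssim\sum_{i=j_0}^{k-1}e_{i-1}^\beta|Q_i\cdots Q_{k-2}t_{k-1}|=\sum_{i=j_0}^{k-1}e_{i-1}^{\beta-a}\,\eta_{i,k-1}.$$

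Since $\beta>a$, this proves (ii). $\square$

We now define the translation for $k>j_0$ and $K=k+2$. Let $i$ be the first index that attains the maximum in Lemma 5.2(ii). Let $c_i$ be the vector of length $e_{i-1}^a$ in the direction of $Q_i\cdots Q_{k-2}t_{k-1}$. Put

$$c_j=0\ \ (j<i),\qquad c_{j+1}=Q_j^Tc_j\ \ (j\ge i),\qquad\kappa_{j+1}=-c_j^Tt_j.$$

The translation is

$$\delta\lambda_j=\kappa_j\mu,\qquad\delta B_K=\begin{pmatrix}0&c_K\mu^T\\ \mu c_K^T&0\end{pmatrix},\qquad\delta g_K=0. \tag{5.5}$$

The vectors $c_j$ are bounded. Moreover $|\kappa_k|=\eta_{i,k-1}$ and $|\kappa_{j+1}|\le\sigma_je_j$. Thus condition (a) of Theorem 3.1 holds. For $j\ge i$ we note that

$$c_{j+1}^Tt_j=0,\qquad c_{j+1}-c_j=\kappa_{j+1}v_j. \tag{5.6}$$

**Lemma 5.3** *If $j_0$ is large enough and $\varepsilon$ is small enough, then for $|\mu|\le\varepsilon$ the translation (5.5) keeps (3.4) well defined and satisfies (3.8) on $R_K$.*

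*Proof.* Define

$$\Delta_j^{11}=|\delta B_j^{11}|,\qquad\Delta_j^{21}=|\delta B_j^{21}-\mu c_j^T|,\qquad\Delta_j^{22}=|\delta B_j^{22}|.$$

All three vanish at $j=K$. Let $\iota_j=|\mu|e_{i-1}^a$ if $j=i-1$, and $\iota_j=0$ otherwise.

We argue backward in $j$. At stage $j\ge j_0$ put

$$H=|\mu|+\max_{l>j}|\delta B_l|.$$

For the moment suppose that $H$ is below a small constant. Until $j_0$ is fixed below, our constants do not depend on it.

For $j<l<K$ we have $\delta g_l=-\delta B_ls_l-\nabla h_l\kappa_{l+1}\mu$. Using $\kappa_{l+1}=-c_l^Tt_l$, $\nabla h_l=N+O(e_l)$ and (5.3), we obtain

$$|\delta g_l^\parallel|\lesssim e_l(\Delta_l^{11}+e_l^\theta H),\qquad|\delta g_l^\perp|\lesssim e_l(\Delta_l^{21}+e_l^\theta H). \tag{5.7}$$

These bounds are trivial for $l=K$. The first line of (3.4), with (5.6), now gives

$$\begin{aligned}
|\delta r_j^\parallel|&\lesssim e_j(\rho_j\Delta_{j+1}^{11}+e_j^\theta H),&
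|\delta r_j^\perp-\kappa_{j+1}\mu|&\lesssim e_j(\rho_j\Delta_{j+1}^{21}+e_j^\theta H),\\
|\delta y_j^\parallel|&\lesssim e_j(\Delta_{j+1}^{11}+e_j^\theta H),&
|\delta y_j^\perp|&\lesssim e_j(\Delta_{j+1}^{21}+e_j^\theta H+\iota_j).
\end{aligned}\tag{5.8}$$

In particular, $\delta y_j$ and $\delta r_j$ are $O(e_jH)$. The denominators in $U$ thus remain comparable to $e_j^2$.

We have $\delta B_j=\delta B_{j+1}-\delta U$, where

$$\delta U=U(s_j,y_j+\delta y_j,r_j+\delta r_j)-U(s_j,y_j,r_j).$$

The function $U$ is homogeneous of degree zero, so its second derivatives in this region are $O(e_j^{-2})$. Replacing $s_j$ by $(t_j,0)$ therefore changes $\delta U$ by $O(e_j^\theta H)$. After this replacement, the update formulas have the following structure.

- $U^{11}$ depends only on $(t_j,y^\parallel,r^\parallel)$ and vanishes when $r^\parallel=0$.
- $U^{21}=r^\perp v^T+y^\perp q^T$, where $v$ and $q$ depend only on $(t_j,y^\parallel,r^\parallel)$ and are homogeneous of degree $-1$. The vector $q$ vanishes when $r^\parallel=0$.
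- $U^{22}$ is quadratic in $(y^\perp,r^\perp)$. Its coefficients depend only on $(t_j,y^\parallel,r^\parallel)$ and are homogeneous of degree $-2$.

Here $v=w/(w^Tt_j)$, with $w=y^\parallel$ for DFP and $w=y^\parallel-r^\parallel$ for BFGS. At the unperturbed data, (5.3) gives

$$v=v_j+O(e_j^{\beta-1}),\qquad q=O(\rho_j/e_j).$$

To estimate $\delta U^{11}$, change $y^\parallel$ first and then $r^\parallel$. The first change costs $O(\rho_j|\delta y_j^\parallel|/e_j)$, and the second costs $O(|\delta r_j^\parallel|/e_j)$. Hence

$$\Delta_j^{11}\le(1+C\rho_j)\Delta_{j+1}^{11}+Ce_j^\theta H. \tag{5.9}$$

For the other two blocks, change the $\perp$ parts first and then the $\parallel$ parts. The second change costs $O(\Delta_{j+1}^{11}+e_j^\theta H)$. In the $21$ block the first change contributes

$$\kappa_{j+1}\mu v_j^T+O(\rho_j\Delta_{j+1}^{21}+e_j^\beta H+\iota_j).$$

By (5.6) its leading term equals $\mu(c_{j+1}-c_j)^T$, except for an error of norm $\iota_j$. Therefore

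$$\Delta_j^{21}\le(1+C\rho_j)\Delta_{j+1}^{21}+C(\Delta_{j+1}^{11}+e_j^\beta H+\iota_j). \tag{5.10}$$

In the $22$ block we use $|y_j^\perp|+|r_j^\perp|\lesssim e_j(e_j^\alpha+\rho_j)$ and $|\kappa_{j+1}|\le\sigma_je_j$. This gives

$$\Delta_j^{22}\le\Delta_{j+1}^{22}+C\big[(e_j^\alpha+\rho_j+\sigma_j)\sigma_j|\mu|+\Delta_{j+1}^{11}+\Delta_{j+1}^{21}+e_j^\theta H+\iota_j\big]. \tag{5.11}$$

By the Cauchy–Schwarz inequality, a product of $l$ consecutive factors $1+C\rho_j$ is at most $\exp(C\sqrt{Ml})$. This growth is dominated by any positive power of the decay $e_{j+l}\le8^{-l}e_j$. Solving (5.9), (5.10) and (5.11) in that order, we obtain

$$\Delta_j^{11}\lesssim e_j^\theta H,\qquad
\Delta_j^{21}\lesssim e_j^\beta H+|\mu|\,e_j^a\,2^{-a|i-j|},\qquad
\Delta_j^{22}\lesssim|\mu|+e_j^\beta H. \tag{5.12}$$

The last bound uses the square summability of $\rho_j$ and $\sigma_j$.

It follows that $|\delta B_j|\le C_1(|\mu|+e_j^\beta H)$, where we take $C_1$ large enough that also $|\delta B_K|\le C_1|\mu|$. Fix $j_0$ so that $C_18^{-\beta j_0}\le1/2$. Backward induction then gives $|\delta B_j|\le(2C_1+1)|\mu|$ for all $j\ge j_0$. For small $\varepsilon$ this justifies the assumption made on $H$.

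For $j<j_0$ we have $\delta\lambda_{j+1}=0$, and $e_j$ is bounded below by (5.1). By (2.2), each of these steps of (3.4) is uniformly Lipschitz near the unperturbed data. There are only $j_0$ such steps. After decreasing $\varepsilon$ and increasing the constants, (5.7) and (5.12) therefore hold at every index, with $H\lesssim|\mu|$.

Finally, $Z_j$ has normal part $O(e_j)$, so $|Z_j^T\delta B_jZ_j|\lesssim|\mu|e_j^\theta$. Also

$$\frac{|\delta g_j^\parallel|}{e_j^{1+b}}+\frac{|\delta g_j^\perp|}{e_j^{1+a}}\lesssim|\mu|\big(e_j^{\theta-b}+e_j^{\beta-a}+2^{-a|i-j|}\big).$$

The sums of these bounds over $j$ are $O(|\mu|)$, uniformly in $i$ and $K$. Since $\delta g_j=(\delta g_j^\parallel,0)+N\delta g_j^\perp$, this proves (3.8). $\square$

**Theorem 5.1** *Consider the SQP DFP or BFGS method, and let $0<\alpha<\beta<\sqrt2-1$. For almost every $f\in\mathcal F_{\alpha,\beta}$ that satisfies A3, the exceptional starting data have measure zero.*

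*Proof.* For each integer $M$, Lemmas 5.2 and 5.3 verify the hypotheses of Theorem 3.1. Lemmas 3.1 and 5.1 then give (3.2). $\square$

We can now state the local convergence theorem for all four methods.

**Theorem 5.2** *Let $h$ satisfy A1. For the SQP Broyden or PSB method let $0<\alpha\le\beta<1$. For the SQP DFP or BFGS method let $0<\alpha<\beta<\sqrt2-1$. Almost every $f\in\mathcal F_{\alpha,\beta}$ has the following property.*

*Suppose that A3 holds and, for DFP and BFGS, that $A_*$ is positive definite. Then, for almost every $(x_0,B_0)$ in a neighborhood of $(x_*,A_*)$, the run is infinite and*

*(i) $\{x_k\}$ and $\{(x_k,\lambda_k)\}$ converge $q$-superlinearly;*

*(ii) if $m\ge2$, then $\{\lambda_k\}$ converges $q$-superlinearly, and*

$$|x_{k+1}-x_*|+|\lambda_{k+1}-\lambda_*|=o\big(\min\{|x_k-x_*|,\ |\lambda_k-\lambda_*|\}\big);$$

*(iii) if $m=1$, then $\{\lambda_k\}$ converges two-step $q$-superlinearly;*

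*(iv) for every $\gamma>1/m$, we have $|\lambda_k-\lambda_*|\ge k^{-\gamma}|x_k-x_*|$ for all large $k$.*

*Proof.* By Lemma 2.1, nearby starting data that are not exceptional give a regular run with property Q. Apply Theorems 4.1 and 5.1. $\square$

Part (i) is the classical result. Parts (ii)–(iv) are the contribution of this paper.

## 6 Summary and Concluding Remarks

The classical theory shows that $|\lambda_{k+1}-\lambda_*|=\,o(|x_k-x_*|)$. The multiplier can therefore lose its superlinear rate only by being much more accurate than the variable. For prevalent objectives in the stated classes, we have shown that such accidents are too rare to affect the rate when $m\ge2$. Estimate (3.7) bounds the probability of an accident by the mean $m$th power of a term of a square summable sequence. This explains why two constraints give a one-step rate, while one constraint gives a two-step rate by this argument.

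The results stop short of a complete answer in three respects.

First, prevalence depends on the function space. Objectives with Lipschitz Hessians form a shy subset of $\mathcal F_{\alpha,\beta}$. Theorem 5.2 therefore says nothing about a specified smooth objective, and it does not establish prevalence within the Lipschitz class used by Chiang and Tapia. For smooth objectives we have only Proposition 4.1, which requires two affine constraints and the Broyden or PSB update. Proposition 2.1 shows that a theorem for smooth objectives must also allow exceptions.

Second, the DFP and BFGS results restrict the exponents. The bound $\beta<\sqrt2-1$ makes the normal components of the steps small enough to be absorbed in (3.8). The strict inequality $\alpha<\beta$ leaves room for the exponent $a$ in Lemmas 5.2 and 5.3. We do not know whether either restriction is necessary.

Third, one-step convergence of the multiplier for $m=1$ is not settled here.

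## REFERENCES

- BOGGS, P.T. and TOLLE, J.W. [1985]. An efficient strategy for utilizing a merit function in nonlinear programming algorithms. TR85-5, University of North Carolina, Chapel Hill.
- BOGGS, P.T., TOLLE, J.W. and WANG, P. [1982]. On the local convergence of quasi-Newton methods for constrained optimization. *SIAM J. Control Optim.*, 20, pp. 161–171.
- BROYDEN, C.G., DENNIS, J.E., JR. and MORÉ, J.J. [1973]. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 12, pp. 223–245.
- CAMERON, R.H. and MARTIN, W.T. [1944]. Transformations of Wiener integrals under translations. *Ann. of Math.*, 45, pp. 386–396.
- CHIANG, J. and TAPIA, R.A. [1989]. Convergence rates for the variable, the multiplier, and the pair in SQP methods. TR89-2, Rice University.
- CHRISTENSEN, J.P.R. [1972]. On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.*, 13, pp. 255–260.
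- DENNIS, J.E., JR. and MORÉ, J.J. [1974]. A characterization of superlinear convergence and its application to quasi-Newton methods. *Math. Comp.*, 28, pp. 549–560.
- FERNÁNDEZ, D., IZMAILOV, A.F. and SOLODOV, M.V. [2010]. Sharp primal superlinear convergence results for some Newtonian methods for constrained optimization. *SIAM J. Optim.*, 20, pp. 3312–3334.
- FONTECILLA, R., STEIHAUG, T. and TAPIA, R.A. [1987]. A convergence theory for a class of quasi-Newton methods for constrained optimization. *SIAM J. Numer. Anal.*, 24, pp. 1133–1151.
- FRAYSSE, A. and JAFFARD, S. [2006]. How smooth is almost every function in a Sobolev space? *Rev. Mat. Iberoam.*, 22, pp. 663–682.
- GILL, P.E., MURRAY, W., SAUNDERS, M.A. and WRIGHT, M.H. [1986]. Some theoretical properties of an augmented Lagrangian merit function. TR SOL 86-6, Stanford University.
- GLAD, S.T. [1979]. Properties of updating methods for the multipliers in augmented Lagrangians. *J.O.T.A.*, 28, pp. 135–156.
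- GOULD, N.I.M., ORBAN, D., SARTENAER, A. and TOINT, Ph.L. [2002]. Componentwise fast convergence in the solution of full-rank systems of nonlinear equations. *Math. Prog.*, 92, pp. 481–508.
- HAN, S.P. [1976]. Superlinearly convergent variable metric algorithms for general nonlinear programming problems. *Math. Prog.*, 11, pp. 263–282.
- HUNT, B.R., SAUER, T. and YORKE, J.A. [1992]. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 27, pp. 217–238.
- KALOSHIN, V.Yu. and HUNT, B.R. [2007]. Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I. *Ann. of Math.*, 165, pp. 89–170.
- NOVAK, E., RITTER, K. and WOŹNIAKOWSKI, H. [1995]. Average-case optimality of a hybrid secant-bisection method. *Math. Comp.*, 64, pp. 1517–1539.
- TAPIA, R.A. [1977]. Diagonalized multiplier methods and quasi-Newton methods for constrained optimization. *J.O.T.A.*, 22, pp. 135–194.
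- WU, Y., WANG, Y. and HU, Y. [2026]. On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313.
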